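# An inverse-cube shot bound for optimization on barren plateaus with Haar-random blocks

Claude

*Autonomous unpublished manuscript*

## Abstract

On a barren plateau with gradient variance $F$, resolving a typical cost difference takes roughly $1/F$ shots. We show that a complete optimization can be far more expensive. We study $n$-qubit circuits in which polynomially many Pauli rotations alternate with unknown Haar-random blocks, and which equal the identity at one hidden point. For a local cost, these circuits have $F=2^{-n}$ up to polynomial factors. We prove that, with at least $20n^3$ rotations, every adaptive optimizer that sees only cost estimates needs $8^n/\mathrm{poly}(n)$ shots to leave the plateau. This is $F^{-3}$ up to polynomial factors. More generally, $8^n/(r\,\mathrm{poly}(n))$ shots are needed with $r$-outcome projective measurements chosen from a menu of size $2^{\mathrm{poly}(n)}$. A gradient-free optimizer attains the first bound, up to polynomial factors, when the ansatz has known outer layers that can implement Clifford gates. The second is attained for every $r$ by a suitable menu. The proof uses Haar randomness throughout and does not cover circuits of polynomial depth.

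## 1 Introduction

Variational quantum algorithms train a parameterized circuit by passing estimates of a cost function to a classical optimizer. Each estimate is built from individual runs of the circuit, called shots, and the total number of shots largely determines whether training is feasible. Deep unstructured circuits are known to be expensive in this respect. They exhibit barren plateaus, in which the variance $F$ of the partial derivatives decays exponentially with the number of qubits [2].

Arrasmith et al. [1] showed that gradient-free optimizers face the same difficulty. They bounded the variance of a cost difference by $F\,\mathrm{poly}(n)$, so that one reliable comparison takes about $1/F$ shots. They also trained a circuit to act as the identity on the all-zero state, and counted the shots needed to lower the cost from about $0.5$ to $0.4$. The count grew exponentially for Powell's method and super-exponentially for Nelder-Mead. They pointed out that their analysis gives only a lower bound on this growth.

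This leaves open how expensive the task really is. The price of one comparison need not be the price of finding the minimum. On the other hand, an optimizer could pool its data across many points and never resolve a single comparison.

In this work we settle the exponent for a version of that task in which the fixed parts of the circuit are unknown Haar-random blocks. With enough parameters, but still polynomially many, an optimizer that sees only cost estimates needs $F^{-3}/\mathrm{poly}(n)$ shots. Below this budget it cannot even detect that a solution exists. The bound allows full adaptivity and unlimited classical computation. It also allows known trainable layers around the circuit, and with suitable such layers we give a matching gradient-free optimizer.

The resulting cost is that of full tomography of the blocks. This is not forced by the size of the answer, since the blocks have exponentially many degrees of freedom and the optimizer needs only polynomially many angles.

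## 2 Theoretical Background

We first describe the circuit and its cost, then the class of optimizers, and finally the plateau and earlier work. Throughout, $d=2^n$ and $n$ is sufficiently large.

### 2.1 Cost function

**Definition 1 (Planted Haar circuit).** Let $m\le\mathrm{poly}(n)$ and

$$V(\theta)=U_m e^{-i\theta_mZ_1/2}U_{m-1}\cdots U_1e^{-i\theta_1Z_1/2}U_0 .$$

A point $s$ is drawn uniformly from $[0,2\pi)^m$. Independently, $U_0,\dots,U_{m-1}$ are independent Haar-random unitaries. The last block $U_m$ is fixed by the condition $V(s)=\mathbb 1$.

Let $S_j$ be the part of $V(s)$ that precedes the $j$th rotation. The $S_j$ are Haar distributed and independent of each other and of $s$. Telescoping gives

$$V(\theta)=e^{-i(\theta_m-s_m)H_m/2}\cdots e^{-i(\theta_1-s_1)H_1/2},\qquad H_j=S_j^\dagger Z_1S_j. \tag{1}$$

We allow known *outer layers* $A_{\rm in}(\alpha)$ and $A_{\rm out}(\beta)$, which may be absent. Each is a product of polynomially many Pauli rotations with separate angles. Writing $\xi=(\alpha,\theta,\beta)$, we use the local cost of Ref. [1]:

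$$C(\xi)=\langle\Psi_\xi|O_L|\Psi_\xi\rangle,\qquad |\Psi_\xi\rangle=A_{\rm out}(\beta)V(\theta)A_{\rm in}(\alpha)|0\rangle^{\otimes n},\qquad O_L=\frac12-\frac1{2n}\sum_{i=1}^nZ_i .$$

Every instance has a perfect solution, since $C(0,s,0)=0$.

### 2.2 Optimizers and shots

**Definition 2 ($r$-outcome optimizer).** Let $2\le r\le d$. Before the run, the optimizer chooses a *menu* of at most $2^{\mathrm{poly}(n)}$ items. An item consists of a pure $n$-qubit input state and a projective measurement with at most $r$ outcomes. In each shot the optimizer selects a point $\xi$ and an item. The circuit is applied once to the input, and the optimizer receives the measurement outcome. At the end it outputs a point. Its choices may depend on private randomness and on all earlier outcomes. It knows the distribution in Definition 1, but not the instance.

A one-shot estimate of $C$ is obtained by measuring a random qubit ($r=2$), or by measuring all qubits and reporting the fraction of ones ($r=n+1$). We call an optimizer *cost-only* if it uses only such estimates. This class includes Nelder-Mead, Powell's method, COBYLA and Bayesian optimization, with any allocation of shots. It also includes gradient methods based on finite differences or parameter shifts. Keeping the complete bit strings corresponds to $r=d$.

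### 2.3 Barren plateaus

For a fixed instance, let $F=\max_\mu \mathrm{Var}_\xi[\partial_\mu C]$ with $\xi$ uniform. The cost has a barren plateau if $F$ is exponentially small. The following lemma, proved in Appendix C, shows that our landscape has the flatness of an ordinary 2-design circuit.

**Lemma 1.** *Let $m\ge 7n$, and let $\tilde m$ be the total number of angles. With probability at least $1-1/d$ over the instance,*

$$\mathrm{Var}_\xi[C]=\frac{1+o(1)}{4nd},\qquad \frac{\mathrm{Var}_\xi[C]}{\tilde m}\le F\le \mathrm{Var}_\xi[C].$$

Several works relate flatness to hardness. Vanishing gradients are equivalent to cost concentration [3]. Dolzhkov, Ghandchi and Theis [4] proved an exponential shot bound against adaptive algorithms for product circuits with a hidden shift. Statistical-query arguments bound the number of evaluations at a given tolerance [5, 6]. Concentrated outcome probabilities make polynomially many shots uninformative [7]. In the other direction, Qin [8] gave a sufficient budget of order $F^{-5/2}$ for SPSA to reach relative stationarity, which does not imply a low cost. To our knowledge, no earlier shot lower bound for deep random circuits exceeds $F^{-1}\mathrm{poly}(n)$.

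Larger counts do appear in tomography. Learning a unitary takes order $d^2$ uses [9], and measurements with few outcomes cost further powers of $d$ [10, 11]. Those lower bounds rely on the learner having to output an exponentially long description. They do not apply to finding $s$.

## 3 Main Results

We state the lower bound in Proposition 1 and Corollary 1, and then discuss what it means for gradient-free optimization.

### 3.1 The number of shots needed to leave the plateau

Our main result is the following. It is proved in Appendix A.

**Proposition 1.** *Let $k\ge5$ be an integer, and consider a planted Haar circuit with $20k^2n\le m\le\mathrm{poly}(n)$, with or without outer layers. There is a polynomial $f$, depending only on the bounds for the number of angles and the menu size, with the following property. Suppose that an $r$-outcome optimizer uses*

$$N\le \frac{2^{(3-4/k)n}}{r\,f(n)}$$

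*shots. Then, with probability $1-O(2^{-n/2})$ over the instance and the run, every point $\xi$ that it queries or outputs satisfies*

$$\left|C(\xi)-\tfrac12\right|\le f(n)\,2^{-n/2}.$$

*Moreover, the distribution of its observations changes by $O(2^{-n/2})$ in total variation if $U_m$ is replaced by an independent Haar-random unitary.*

Taking $k=\lfloor\sqrt{m/(20n)}\rfloor$ or $k=n$ gives a bound for the threshold used in Ref. [1].

**Corollary 1.** *Consider an $r$-outcome optimizer that reaches $C\le0.4$ on a planted Haar circuit with constant probability. If $m/n\to\infty$, it needs at least $8^{n-o(n)}/r$ shots. If $m\ge20n^3$, it needs at least $8^n/(r\,\mathrm{poly}(n))$ shots. For a cost-only optimizer, the latter bound is $F^{-3}/\mathrm{poly}(n)$.*

We outline the proof. Replace $V$ by $gV$ for a unitary $g$. When $g$ is Haar random, the circuit is independent of $s$. It therefore suffices to show that the observations barely depend on $g$, as long as the queries stay uncorrelated with $s$. Comparison with a run that ignores the hidden point also appears in Ref. [4].

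The main step is to spread a change of $g$ over $k$ places in the circuit. By Haar invariance, the effect of inserting $k$ unitaries depends only on their product, as in Kilian's randomization of group products [12] (see also Ref. [13]). Every traceless generator is an average of nested commutators. Hence a *first* derivative in $g$ equals an average of $k$th derivatives, with one insertion at each place. Higher derivatives of a likelihood are a classical tool in estimation [14]. Here each of the $k$ derivatives contributes a factor $\mathrm{poly}(n)\sqrt{Nr/d^3}$, and their product is negligible below the threshold.

### 3.2 Implications for gradient-free optimizers

For these circuits, Proposition 1 triples the exponent suggested by cost concentration. Suppose that $m\ge 20n^3$ and that an optimizer spends $2^{1.1n}$ shots on each cost evaluation. Its error is then exponentially smaller than a typical cost difference. It can perform $2^{1.8n}$ such evaluations, adaptively, and still remain on the plateau. Meeting the precision requirement of Ref. [1] is thus far from sufficient.

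There is also no gradual progress below the threshold. All visited costs stay within a polynomial factor of the typical fluctuation around $1/2$.

Finally, the bound depends on how much of each measurement record is kept. Processing complete bit strings can save at most a factor of about $2^n$ in the bound, leaving $4^n/\mathrm{poly}(n)$ shots.

## 4 Optimizers That Attain the Bound

The next result, proved in Appendix B, shows that Corollary 1 cannot be improved by more than polynomial factors in the generality in which it is stated.

**Proposition 2.** *Let $0<\varepsilon<1/2$. For every instance of Definition 1, a point with $C\le\varepsilon$ can be found with probability at least $2/3$ in either of the following ways.*

1. *If both outer layers can implement every Clifford unitary, a cost-only optimizer does so with $O(n^3m^3\,8^n/\varepsilon^2)$ shots.*
2. *For every $2\le r\le d$, an $r$-outcome optimizer with a suitable menu does so with $O(m^3\log m\cdot 8^n/(r\varepsilon^2))$ shots, provided $\varepsilon\ge2^{-\mathrm{poly}(n)}$.*

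Outer layers as in part 1 exist. It is enough to repeat the list of all one- and two-qubit Pauli rotations $O(n^2)$ times.

Both optimizers learn $V$ at $m+1$ points, reconstruct the landscape, and minimize it classically. We make no claim that this last step is efficient. Part 1 adapts linear-inversion tomography [15]. Part 2 combines Ref. [9] with the rejection-sampling idea of Ref. [16].

## 5 Discussion

For planted Haar circuits with $m\ge20n^3$ and Clifford-capable outer layers, the best gradient-free optimizer uses $8^n$ shots up to polynomial factors. In this setting the exponent implied by Ref. [1] can be tripled, and it cannot be raised further. In particular, super-exponential growth of the kind reported there for Nelder-Mead is not forced by these landscapes.

The results have three limitations. First, Haar-random blocks idealize very deep circuits, whereas the simulations of Ref. [1] use linear depth. Our polynomial $f$ is also large, so we make no prediction at the simulated sizes. Second, each shot uses the circuit once, without ancillas or gates inserted inside $V$. Third, the lower bound holds without outer layers, but our cost-only upper bound needs them. Whether $8^n\mathrm{poly}(n)$ cost-only shots suffice for the bare circuit remains open.

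## References

[1] A. Arrasmith, M. Cerezo, P. Czarnik, L. Cincio, and P. J. Coles, Effect of barren plateaus on gradient-free optimization, Quantum 5, 558 (2021).

[2] J. R. McClean, S. Boixo, V. N. Smelyanskiy, R. Babbush, and H. Neven, Barren plateaus in quantum neural network training landscapes, Nat. Commun. 9, 4812 (2018).

[3] A. Arrasmith, Z. Holmes, M. Cerezo, and P. J. Coles, Equivalence of quantum barren plateaus to cost concentration and narrow gorges, arXiv:2104.05868.

[4] E. Dolzhkov, B. Ghandchi, and D. O. Theis, Information content of queries in training parameterized quantum circuits, arXiv:1903.12611.

[5] E. R. Anschuetz and B. T. Kiani, Beyond barren plateaus: quantum variational algorithms are swamped with traps, arXiv:2205.05786.

[6] A. Nietner, Unifying (quantum) statistical and parametrized (quantum) algorithms, arXiv:2310.17716.

[7] R. Aghaei Saem, B. Tafreshi, Z. Holmes, and S. Thanasilp, Pitfalls when tackling the exponential concentration of parameterized quantum models, arXiv:2507.22054.

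[8] Z. Qin, From barren plateaus to SPSA optimization in variational quantum eigensolvers, arXiv:2608.09810.

[9] J. Haah, R. Kothari, R. O'Donnell, and E. Tang, Query-optimal estimation of unitary channels in diamond distance, arXiv:2302.14066.

[10] A. Lowe and A. Nayak, Lower bounds for learning quantum states with single-copy measurements, arXiv:2207.14438.

[11] J. Acharya, A. Dharmavarapu, Y. Liu, and N. Yu, Pauli measurements are not optimal for single-copy tomography, arXiv:2502.18170.

[12] J. Kilian, Founding cryptography on oblivious transfer, STOC (1988).

[13] W. T. Gowers and E. Viola, Interleaved group products, SIAM J. Comput. 48 (2019).

[14] A. Bhattacharyya, On some analogues of the amount of information and their use in statistical estimation, Sankhyā 8 (1946).

[15] M. Guţă, J. Kahn, R. Kueng, and J. A. Tropp, Fast state tomography with optimal error bounds, J. Phys. A 53, 204001 (2020).

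[16] J. Acharya, C. L. Canonne, and H. Tyagi, Inference under information constraints II, IEEE Trans. Inf. Theory 66 (2020).

[17] E. Meckes and M. Meckes, Spectral measures of powers of random matrices, Electron. Commun. Probab. 18 (2013).

[18] S. Aida and D. Stroock, Moment estimates derived from Poincaré and logarithmic Sobolev inequalities, Math. Res. Lett. 1 (1994).

[19] I. Pinelis, Optimum bounds for the distributions of martingales in Banach spaces, Ann. Probab. 22 (1994).

[20] E. Lenglart, Relation de domination entre deux processus, Ann. Inst. H. Poincaré B 13 (1977).

[21] J. A. Tropp, User-friendly tail bounds for sums of random matrices, Found. Comput. Math. 12 (2012).

# Appendix

## A Proof of Proposition 1

Recall that $k\ge5$ and $m\ge20k^2n$. We must show that $Nr\le d^{3-4/k}/\mathrm{poly}(n)$ keeps the optimizer on the plateau and hides the planted point.

We write $\|\cdot\|$ for the operator or Euclidean norm and $\|\cdot\|_{\rm F}$ for the Frobenius norm. The letters $c,c_0,c_1$ and the symbol $\lesssim$ denote absolute constants. We use two published tools.

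**(T1)** For a locally Lipschitz function $\phi$ of independent Haar unitaries $S_1,\dots,S_m$, with the Frobenius metric, and for every $h\ge2$,

$$\|\phi-\mathbb E\phi\|_{L^h}\lesssim\sqrt{h/d}\;\big\||\nabla\phi|\big\|_{L^h}.$$

This is the moment inequality of Ref. [18], applied to the logarithmic Sobolev inequality for $U(d)^m$ [17].

**(T2)** For a martingale $X_t$ in $\mathbb C^D$ with $X_0=0$ and increments $\Delta_t$,

$$\mathbb E\max_t\|X_t\|_\infty\lesssim\sqrt{\ln 2D}\;\,\mathbb E\Big(\sum_t\mathbb E_{t-1}\|\Delta_t\|_\infty^2\Big)^{1/2}.$$

Indeed, 2-smoothness of $\ell_h$ with $h$ of order $\ln 2D$ gives $\mathbb E\|X_\tau\|_\infty^2\lesssim\ln(2D)\,\mathbb E\sum_{t\le\tau}\|\Delta_t\|_\infty^2$ for bounded stopping times $\tau$ [19]. Lenglart's domination inequality with exponent $1/2$ [20] then gives (T2).

### A.1 Reductions

Fix the optimizer's private randomness. Count its output as one more shot, which only changes $f$ by a constant factor. Add to the menu the $n$ single-qubit $Z$ measurements with the all-zero input, and discard zero projectors.

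Round every queried angle, modulo $2\pi$, to a multiple of $2\pi/d^5$. This changes each cost and each outcome distribution by $O(d^{-4})$. Since $N\le d^3$, the whole run changes by $O(1/d)$ in total variation.

A *setting* $x$ is a rounded point together with a menu item. An *event* $z=(x,y)$ is a setting together with an outcome. The set $\Omega$ of events satisfies $d^{5m}\le|\Omega|\le2^{\mathrm{poly}(n)}$. After absorbing the outer layers, an event specifies a point $\theta$, a unit input vector $\chi$, and a projector $P$ of rank $R\ge1$. For the circuit $gV$, with $g\in U(d)$, put

$$\psi=gV(\theta)\chi,\qquad p(z)=\|P\psi\|^2,\qquad \mu=R/d .$$

For sufficiently large constants $c_0,c_1$, define

$$q=4k\ln|\Omega|,\quad L=4k\sqrt m,\quad \lambda=c_0L\sqrt q,\quad M=\frac{d^{3-4/k}}{(c_1\lambda^7)^2},\quad \gamma=\sqrt{M/d}.$$

Then $\lambda\le\mathrm{poly}(n)$, and we may assume $Nr\le M$. Since $k\ge5$, we have $M\ge d^2$ and $\gamma\ge\sqrt d$.

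### A.2 Good sets of queries

Divide the gates in Eq. (1) into $k+1$ consecutive *windows*, each with at least $w=13kn$ gates. This gives $V(\theta)=B_{k+1}(\theta)\cdots B_1(\theta)$. Consider the tensors

$$T=\mathbb E_H\bigotimes_{i=1}^{\nu}B_l(\theta^i)^{\#},\qquad \nu\le2k\text{ odd}, \tag{2}$$

where each factor is either $B_l(\theta^i)$ or its entrywise conjugate. Call a set of points *good* if $\|T\|_{\rm F}\le d^{-k-2}$ for every such tensor formed from its points, with repetitions allowed. Goodness depends on $s$ but not on the realized $H=(H_1,\dots,H_m)$. Subsets of good sets are good.

**Lemma 2.** *A fixed set of at most $d^3$ points is good with probability at least $1-d^{-k}$ over $s$.*

*Proof.* By independence, $T$ is an ordered product of matrices $A_j(s_j)$, one for each gate in the window. Each has the form

$$A_j(s_j)=\mathbb E_{H_j}\big[e^{is_jG/2}D\big].$$

Here $D$ is a unitary that does not depend on $s_j$. The operator $G$ is a sum of $\nu$ terms, each acting as $H_j$ or $-\overline{H_j}$ on one tensor factor.

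The eigenvalues $a$ of $G$ are odd integers. Let $\Pi_a$ be its spectral projectors. Since $H_j$ and $-H_j$ have the same distribution, $\mathbb E\Pi_a=\mathbb E\Pi_{-a}$. As $a\ne0$, it follows that $\mathbb E\Pi_a\le\frac12\mathbb 1$. For unit vectors $u,v$, the Cauchy-Schwarz inequality gives

$$|\langle u|\mathbb E[\Pi_aD]|v\rangle|^2\le\mathbb E\|\Pi_au\|^2\;\mathbb E\|\Pi_aDv\|^2\le\tfrac12\,\mathbb E\|\Pi_aDv\|^2 .$$

The functions $e^{ias_j/2}$ with $a$ odd are orthonormal on $[0,2\pi)$. Hence

$$\mathbb E_{s_j}\|A_j(s_j)v\|^2=\sum_a\|\mathbb E[\Pi_aD]v\|^2\le\tfrac12 .$$

The $s_j$ are independent, so $\mathbb E_s\|T\|_{\rm F}^2\le d^\nu2^{-w}$. By Markov's inequality, a given tensor violates goodness with probability at most $d^{4k+3}2^{-w}$. There are at most $k(k+1)(2d^3)^{2k-1}\le d^{8k-3}$ tensors. The union bound gives $d^{12k}2^{-w}=d^{-k}$. ∎

For fixed $s$, define the *stopped optimizer*. It follows the original one, but halts just before any shot that would make its set of points $\theta$ cease to be good. Let $Q(g)$ be the probability vector of its transcript on the circuit $gV$, averaged over $H$. In Sections A.3–A.6, both $s$ and $g$ are fixed.

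### A.3 Concentration of words

A *word* is a product of window matrices, their adjoints, and deterministic matrices of norm at most one. It is *unbalanced* if the numbers of occurrences of some two windows differ in parity. Attaching or removing a full copy of $V$ or $V^\dagger$ preserves this property.

**Lemma 3.** *Let $W$ be an unbalanced word, $u,u'$ deterministic unit vectors, and $z,z'$ events, with primes marking the data of $z'$. Each inequality below fails with probability at most $e^{-q}$, provided that its left side involves a good set of points and contains each window at most $2k$ times:*

$$\big|\sqrt{p(z)}-\sqrt\mu\big|\le\lambda/\sqrt d, \tag{3}$$

$$|\mathrm{Tr}\,W|\le\lambda,\qquad|\langle u|W|u'\rangle|\le\lambda/\sqrt d, \tag{4}$$

$$|\langle u|WP'|\psi'\rangle|\le\lambda^2\sqrt{\mu'/d},\qquad|\langle\psi|PWP'|\psi'\rangle|\le\lambda^3\sqrt{\mu\mu'/d}. \tag{5}$$

*In addition, $p(z)>0$ almost surely when the point of $z$ is good.*

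*Proof.* **Means.** Suppose that some window occurs in a word an odd number $\nu\le2k$ of times, and condition on the other windows. The trace of the word is a linear function of the tensor product in Eq. (2). Its coefficient vector has norm at most $d^{\nu/2}\le d^k$, since that norm is the product of the Frobenius norms of the $\nu$ intervening matrices. By goodness, the mean of the trace has modulus at most $d^{-2}$. The same holds for matrix elements, because $\langle u|W|u'\rangle=\mathrm{Tr}(W|u'\rangle\langle u|)$. This applies to $gV$ and to all expressions in Eqs. (4) and (5). These means are dominated by the fluctuation bounds below.

**Fluctuations.** The $j$th gate is a 2-Lipschitz function of $S_j$. The derivative of any of our words along a unit tangent vector therefore has Frobenius norm at most $L$. By (T1), for all $h\ge2$,

$$\|\mathrm{Tr}\,W\|_{L^h}\lesssim L\sqrt h,\qquad\|\langle u|W|u'\rangle\|_{L^h}\lesssim L\sqrt{h/d}. \tag{6}$$

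The same bounds hold for $gV$ in place of $W$.

The unit sphere in the range of $P$ has a $1/4$-net with at most $81^R$ points. The $L^h$ norm of a maximum of $K$ variables is at most $K^{1/h}$ times their largest $L^h$ norm. Applying Eq. (6) on such nets, with exponents $h+R+R'$ and $h+R$, gives

$$\big\|\,\|PWP'\|\,\big\|_{L^h}\lesssim L\sqrt{\frac{h+R+R'}d},\qquad\big\|\,\|P\psi\|\,\big\|_{L^h}\lesssim L\sqrt{\frac{h+R}d}. \tag{7}$$

The gradient of $\langle u|WP'|\psi'\rangle$ is at most $L(\|P'\psi'\|+\|P'W^\dagger u\|)$. Use (T1) and Eq. (7), with $|u\rangle\langle u|$ as one projector, to obtain

$$\|\langle u|WP'|\psi'\rangle\|_{L^h}\lesssim L^2\sqrt{h(h+R')}/d. \tag{8}$$

We next claim that

$$\big\|\,\|PWP'\psi'\|\,\big\|_{L^h}\lesssim L^2\sqrt{(h+R)(h+R')}/d. \tag{9}$$

If $R\le R'$, apply Eq. (8) with exponent $h+R$ to a net of vectors $u$ in the range of $P$. If $R>R'$, use $\|PWP'\psi'\|\le\|PWP'\|\,\|P'\psi'\|$, Hölder's inequality and Eq. (7).

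Finally, the gradient of $\langle\psi|PWP'|\psi'\rangle$ is at most

$$L\big(\|P\psi\|\,\|P'\psi'\|+\|PWP'\psi'\|+\|P'W^\dagger P\psi\|\big).$$

By (T1) and Eqs. (7) and (9),

$$\|\langle\psi|PWP'|\psi'\rangle\|_{L^h}\lesssim L^3\sqrt{h(h+R)(h+R')}/d^{3/2}. \tag{10}$$

Set $h=q$ and use $q+R\le2qR$. Markov's inequality turns Eqs. (6), (8) and (10) into Eqs. (4) and (5).

**Outcome probabilities.** Put $\varphi_j=(\theta_j-s_j)/2$. Averaging the $j$th gate over $H_j$ gives a depolarizing channel with parameter

$$\kappa_j=\cos^2\varphi_j-\frac{\sin^2\varphi_j}{d^2-1},\qquad |\kappa_j|\le\max\Big\{\cos^2\varphi_j,\frac1{d^2-1}\Big\}.$$

Also $\mathbb EV=(\prod_j\cos\varphi_j)\mathbb 1$, so the bound on means gives $\prod_j|\cos\varphi_j|\le d^{-2}$. Hence $|\mathbb Ep(z)-\mu|\le\prod_j|\kappa_j|\le2/d^2$.

The function $\sqrt{p(z)}$ is $L$-Lipschitz. By (T1) with $h=2$, its mean is within $O(L/\sqrt d)$ of $\sqrt{\mathbb Ep(z)}$. Then (T1) with $h=q$ gives Eq. (3). Since $\mathbb Ep(z)>0$ and $p(z)$ is real analytic on the connected manifold $U(d)^m$, it vanishes only on a null set. ∎

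### A.4 From one derivative to $k$ derivatives

For anti-Hermitian $X$, let $D_XQ(g)=\frac{\partial}{\partial\tau}Q(ge^{\tau X})|_{\tau=0}$. Extend $D_X$ complex-linearly to all matrices $X$. Then $[D_X,D_Y]=D_{[X,Y]}$. Moreover $D_{\mathbb 1}Q=0$, since a global phase has no effect.

For any vectors $u,v$ and any orthonormal basis $\{|j\rangle\}$,

$$\sum_{j=1}^d\big[\,|u\rangle\langle j|,\,|j\rangle\langle v|\,\big]=d\,|u\rangle\langle v|-\langle v|u\rangle\mathbb 1 .$$

Fix a unit vector $v$. For $1\le a\le k$ put $E_a=|j_{a-1}\rangle\langle j_a|$, where $|j_0\rangle=|j_k\rangle=|v\rangle$ and $\mathbf j=(j_1,\dots,j_{k-1})$ ranges over basis labels. Iterating the identity gives

$$\sum_{\mathbf j}[E_1,[E_2,\dots[E_{k-1},E_k]\dots]]=d^{k-1}|v\rangle\langle v|+\text{a multiple of }\mathbb 1 .$$

The nested commutator expands into $2^{k-1}$ signed orderings of its entries. Therefore

$$\|D_{|v\rangle\langle v|}Q(g)\|_1\le\Big(\frac2d\Big)^{k-1}\max\Big\|\sum_{\mathbf j}D_{X_k}\cdots D_{X_1}Q(g)\Big\|_1, \tag{11}$$

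where the maximum is over the orderings $(X_1,\dots,X_k)$ of $(E_1,\dots,E_k)$.

We now move the derivatives inside the circuit. Given unitaries $g_1,\dots,g_k$, put $h_l=g_{l-1}\cdots g_1$, with $h_1=\mathbb 1$. Then

$$gB_{k+1}g_kB_k\cdots g_1B_1=g\,h_{k+1}\,(h_{k+1}^\dagger B_{k+1}h_{k+1})\cdots(h_1^\dagger B_1h_1).$$

Conjugating all generators of a window by a fixed unitary preserves the distribution of $H$. The circuit on the left thus has averaged transcript distribution $Q(gg_k\cdots g_1)$. Take $g_l=e^{\tau_lX_l}$ and differentiate at $\tau=0$. For a transcript $(z_t)$ this gives

$$D_{X_k}\cdots D_{X_1}Q(g)\big[(z_t)\big]=\mathbb E_H\,\partial_{\tau_1}\cdots\partial_{\tau_k}\prod_tp_\tau(z_t), \tag{12}$$

where $p_\tau$ is the outcome probability with these insertions. The identity holds for anti-Hermitian $X_l$, and we extend both sides multilinearly.

Explicitly, write $p(z)$ as the *line*

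$$\langle\chi|B_1^\dagger\cdots B_{k+1}^\dagger\,g^\dagger Pg\,B_{k+1}\cdots B_1|\chi\rangle .$$

For $J\subseteq\{1,\dots,k\}$, the mixed derivative $\partial_Jp(z)$ is a sum of $2^{|J|}$ such lines. For each $l\in J$, one inserts either $X_l$ between $B_{l+1}$ and $B_l$, or $-X_l$ between $B_l^\dagger$ and $B_{l+1}^\dagger$.

Fix the ordering. For an ordered partition $\mathcal J=(J_1,\dots,J_b)$ of $\{1,\dots,k\}$ into nonempty sets, define

$$K_{\mathcal J}(z_1,\dots,z_b)=\sum_{\mathbf j}\prod_{i=1}^b\partial_{J_i}p(z_i)$$

if the points of $z_1,\dots,z_b$ form a good set, and $K_{\mathcal J}=0$ otherwise. Since outcome probabilities sum to one, $K_{\mathcal J}$ sums to zero over the outcome in each argument. For a transcript of the stopped optimizer, the product rule gives

$$\sum_{\mathbf j}\partial_{\tau_1}\cdots\partial_{\tau_k}\prod_tp_\tau(z_t)=\Big(\prod_tp(z_t)\Big)\sum_{\mathcal J}\ \sum_{t_1<\dots<t_b}\frac{K_{\mathcal J}(z_{t_1},\dots,z_{t_b})}{p(z_{t_1})\cdots p(z_{t_b})}. \tag{13}$$

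There are at most $k^k$ ordered partitions.

### A.5 A uniform bound on the kernels

**Lemma 4.** *Let $\omega(z)=\sqrt{p(z)/M}+1/M$. With probability at least $1-|\Omega|^{-k}$ over $H$, all partitions and all events satisfy*

$$|K_{\mathcal J}(z_1,\dots,z_b)|\le\frac{(16\lambda^6\gamma)^k}{\sqrt d}\prod_{i=1}^b\omega(z_i).$$

*Proof.* We may assume that the points form a good set. Call a projector *thick* if its rank is at least $4\lambda^2$, and *thin* otherwise. For a thick projector, Eq. (3) gives $\sqrt\mu\le2\sqrt p$ and $p\ge1/d$. Write every thin projector as a sum of orthogonal rank-one projectors $|e\rangle\langle e|$. After also expanding the derivatives, $K_{\mathcal J}$ has at most $2^k(4\lambda^2)^k$ terms. Each term is a product of $b$ lines, summed over $\mathbf j$. Fix one term.

**Cutting and gluing.** Cut each thin line at its rank-one projector. If all its insertions lie on one side of the projector, the other side is a scalar of modulus $|\langle e|\psi\rangle|\le\sqrt p$, which we factor out. Call the remaining thin lines *two-sided*, and let $b'$ be their number.

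Next cut the lines at every insertion $E_a=|j_{a-1}\rangle\langle j_a|$. This creates two loose ends, which we label $a-1$ and $a$. The ends labelled $0$ and $k$ are capped by $v$. For $1\le a\le k-1$, the sum over $j_a$ glues together the two ends labelled $a$.

The term is now a product of *components*, each a trace or a matrix element of a word. Each line supplies two vector ends, a two-sided line supplies two more, and $v$ supplies two. Exactly $1+b+b'$ components are therefore matrix elements. Every component contains at least one label, and every label lies in exactly one component. So there are at least two and at most $k+1$ components.

**Every component is unbalanced.** The labels of a component form a nonempty proper subset of $\{0,\dots,k\}$. For some $a$, the component thus contains exactly one of $a-1$ and $a$. Suppose that $E_a$ was inserted between windows $l$ and $l+1$. In every half of every line, the copies of these two windows are adjacent. They are cut apart only in the half that carries $E_a$, and there the component contains exactly one of them. Its counts of windows $l$ and $l+1$ therefore differ by one. Each window occurs at most $2b\le2k$ times, so Lemma 3 applies.

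**Collecting factors.** A thick line with a single insertion has one end of the form $P|\psi\rangle$ or $\langle\psi|P$. For a matrix element with one or two such ends we use Eq. (5), taking the adjoint if needed. For all other components we use Eq. (4). The term is then at most $\lambda^{3(k+1)}d^{-1/2}$ times one factor for each line, as follows.

| Line $i$ | Factor | Upper bound |
|---|---|---|
| thick, one insertion | $\sqrt{\mu/d}$ | $2\gamma\sqrt{p/M}$ |
| thick, at least two insertions | $1/\sqrt d$ | $\gamma^2\sqrt{p/M}$ |
| thin, not two-sided | $\sqrt{p/d}$ | $\gamma\sqrt{p/M}$ |
| thin, two-sided (at least two insertions) | $1/d$ | $\gamma^2/M$ |

The second row uses $p\ge1/d$ and $\gamma\ge\sqrt d$. In every row the factor is at most $2\gamma^{|J_i|}\omega(z_i)$. Since $\sum_i|J_i|=k$, summing over terms gives at most $16^k\lambda^{5k+3}\gamma^kd^{-1/2}\prod_i\omega(z_i)$, which implies the stated bound.

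Over all partitions, events, terms and components, we used at most $(4kd|\Omega|)^k+|\Omega|\le|\Omega|^{3k}$ inequalities from Lemma 3. Each fails with probability at most $e^{-q}=|\Omega|^{-4k}$. ∎

### A.6 Sums along an adaptive run

The next lemma handles adaptivity. In it $H$ is fixed, and the expectation is over the outcomes seen by the stopped optimizer.

**Lemma 5.** *Let $K:\Omega^b\to\mathbb C$ sum to zero over the outcome in each argument, and suppose $|K(z_1,\dots,z_b)|\le\prod_i\omega(z_i)$. If $Nr\le M$, then*

$$\mathbb E\,\Big|\sum_{t_1<\dots<t_b}\frac{K(z_{t_1},\dots,z_{t_b})}{p(z_{t_1})\cdots p(z_{t_b})}\Big|\le\big(c\sqrt{b\ln|\Omega|}\big)^b .$$

*Proof.* For $0\le i\le b$ and $u\in\Omega^{b-i}$, define

$$X_i(t,u)=\frac1{\prod_a\omega(u_a)}\sum_{t_1<\dots<t_i\le t}\frac{K(z_{t_1},\dots,z_{t_i},u)}{p(z_{t_1})\cdots p(z_{t_i})},\qquad A_i(t)=\max_{t'\le t,\;u}|X_i(t',u)| .$$

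Thus $A_0\le1$. For $i\ge1$, the increment of the vector $X_i(t,\cdot)$ at shot $t$ is $Y_t(y_t)/p(x_t,y_t)$, where

$$Y_t(y)=\omega(x_t,y)\,X_{i-1}\big(t-1,((x_t,y),\cdot)\big).$$

Set $Y_t=0$ once the run has ended. The function $Y_t$ is determined before shot $t$. It satisfies $\sum_yY_t(y)=0$ and $\|Y_t(y)\|_\infty\le\omega(x_t,y)A_{i-1}(t-1)$.

Call an outcome *likely* if $p\ge1/M$, so that $\omega\le2\sqrt{p/M}$. Unlikely outcomes have $\omega\le2/M$. Split the increment according to whether $y_t$ is likely, and subtract from each part its conditional mean. The two means cancel, so the increment equals the sum $\Delta_t+\Delta_t'$ of the centered likely and unlikely parts. These satisfy

$$\mathbb E_{t-1}\|\Delta_t\|_\infty^2\le4\sum_{y\text{ likely}}\frac{\|Y_t(y)\|_\infty^2}{p(x_t,y)}\le\frac{16r}M A_{i-1}(t-1)^2,$$

$$\mathbb E_{t-1}\|\Delta_t'\|_\infty\le2\sum_{y\text{ unlikely}}\|Y_t(y)\|_\infty\le\frac{4r}MA_{i-1}(t-1).$$

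Apply (T2), in dimension at most $|\Omega|^b$, to $\sum_t\Delta_t$. Apply the triangle inequality to $\sum_t\Delta'_t$. As $Nr\le M$, we obtain

$$\mathbb EA_i(N)\le c\sqrt{b\ln|\Omega|}\;\mathbb EA_{i-1}(N).$$

Iterating $b$ times proves the lemma. ∎

### A.7 Conclusion

We first treat the exceptional $H$ of Lemma 4. For a projective measurement, $\sum_y|\langle u|P_y|u'\rangle|\le\|u\|\|u'\|$. Hence $\sum_y|\partial_Jp(x,y)|\le2^{|J|}$. Assign each of the $k$ derivatives to a shot, and sum over outcomes from the last shot to the first. For every $H$ and $\mathbf j$, the derivative in Eq. (12) then has $\ell_1$ norm at most $(2N)^k$ over transcripts. The exceptional $H$ contribute at most $(4N/|\Omega|)^k\le d^{-2}$ to Eq. (11).

For all other $H$, combine Eq. (13) with Lemmas 4 and 5. Since $k\sqrt{k\ln|\Omega|}\le\lambda$, we find

$$\begin{aligned}\|D_{|v\rangle\langle v|}Q(g)\|_1&\le\Big(\frac2d\Big)^{k-1}k^k\,\frac{(16\lambda^6\gamma)^k}{\sqrt d}\,\big(c\sqrt{k\ln|\Omega|}\big)^k+d^{-2}\\&\le\sqrt d\,\Big(\frac{c_1\lambda^7\gamma}d\Big)^k+d^{-2}\;\le\;2d^{-3/2}.\end{aligned}$$

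The last step uses $c_1\lambda^7\gamma/d=d^{-2/k}$. The bound holds for all $s$, $g$ and $v$.

Every unitary can be written as $g=e^X$ with $X=i\sum_{a=1}^d\varphi_a|v_a\rangle\langle v_a|$ and $|\varphi_a|\le\pi$. Integrating along $e^{\tau X}$ gives

$$\|Q(g)-Q(\mathbb 1)\|_1\le2\pi/\sqrt d. \tag{14}$$

Now let $s$ be uniform and $g$ be Haar random. The blocks of $gV$ are then independent Haar unitaries, independent of $s$. The queries of the original optimizer are therefore independent of $s$. By Lemma 2, the stopping rule is triggered with probability at most $d^{-k}$. By Eq. (14), it is triggered with probability $O(d^{-1/2})$ on the planted circuit $g=\mathbb 1$.

The original and stopped runs agree unless the rule is triggered. Together with Eq. (14), this proves the total variation claim.

Finally, take $g=\mathbb 1$. Except with probability $|\Omega|e^{-q}$, Eq. (3) holds for all events with a good point. Applied to the single-qubit measurements, which have $\mu=1/2$, it gives $|C(\xi)-1/2|\le2\lambda/\sqrt d$ at every rounded $\xi$ whose $\theta$ is good. If the stopping rule is not triggered, this covers all queries and the output. Undoing the rounding completes the proof of Proposition 1. ∎

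## B Proof of Proposition 2

**Reduction to $m+1$ unitaries.** Telescoping Eq. (1) at $\theta=0$ gives

$$V(\theta)=V(0)\,e^{-i\theta_mG_m/2}\cdots e^{-i\theta_1G_1/2},$$

where each $G_j$ is a unitary conjugate of $Z_1$. Let $e_j$ be the $j$th coordinate vector. Then $V(0)^\dagger V(\tfrac\pi2e_j)=(\mathbb 1-iG_j)/\sqrt2$, which has normalized trace $1/\sqrt2$.

Suppose that we know $V(0)$ and all $V(\tfrac\pi2e_j)$, each up to a phase, with operator-norm error $O(\eta)$. Requiring the above trace to be positive fixes the relative phases to within $O(\eta)$. We obtain each $G_j$ with error $O(\eta)$, and hence every $V(\theta)$, up to a phase, with error $O(m\eta)$. Choose $\eta$ to be a small constant times $\varepsilon/m$. Since $C(0,s,0)=0$, a minimizer of the reconstructed cost has true cost at most $\varepsilon$. It remains to learn a single unitary $V$ to this accuracy.

**Part 1.** We use the matrix Bernstein inequality [21] in the following form. Let $X$ be a random matrix of dimension at most $d^2$, with $\|X\|\le R$ and $\|\mathbb EXX^\dagger\|,\|\mathbb EX^\dagger X\|\le\sigma^2$. With probability at least $1-1/d$, the average of $N_0$ independent copies is within $O(\sigma\sqrt{n/N_0}+Rn/N_0)$ of $\mathbb EX$.

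In each shot, set the outer layers to independent uniformly random Cliffords. Put

$$\rho=A_{\rm in}(|0\rangle\langle0|)^{\otimes n}A_{\rm in}^\dagger,\qquad O=A_{\rm out}^\dagger\Big(\frac1n\sum_iZ_i\Big)A_{\rm out}.$$

If $\widehat C$ is the one-shot cost estimate, then $y=1-2\widehat C$ lies in $[-1,1]$ and has conditional mean $\mathrm{Tr}(OV\rho V^\dagger)$. Let $\zeta=d/(n(d^2-1))$. The Clifford group is a 2-design, so

$$\mathbb E[\mathrm{Tr}(OX)\,O]=\zeta\Big(X-\frac{\mathrm{Tr}X}d\mathbb 1\Big),\qquad\mathbb E[\rho X\rho]=\frac{X+\mathrm{Tr}(X)\mathbb 1}{d(d+1)},\qquad\mathbb E[OXO]=\zeta\Big(\mathrm{Tr}(X)\mathbb 1-\frac Xd\Big).$$

With $\kappa=(d+1)/\zeta=O(nd^2)$, the first two identities give, for every matrix $Y$,

$$\frac Y{d^2}+\kappa\,\mathbb E[y\,OY\rho]=\frac{\mathrm{Tr}(V^\dagger Y)}d\,V=:\mathcal T(Y).$$

The map $\mathcal T$ is the orthogonal projection onto $V$ in the Frobenius inner product. We take two batches of $N_0=c\,n^3d^3/\eta^2$ shots.

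The first batch estimates the map $\mathcal T$. The random map $Y\mapsto\kappa y\,OY\rho$ is Hermitian and has norm at most $\kappa$. Its mean square has norm at most $\kappa^2/d$. The empirical version of $\mathcal T$ is therefore within $1/4$ of $\mathcal T$. Its top eigenvector $Y$, normalized by $\|Y\|_{\rm F}^2=d$, satisfies $|\mathrm{Tr}(V^\dagger Y)|/d\ge1/\sqrt2$.

The second batch estimates the matrix $\mathcal T(Y)$ for this fixed $Y$. The summand $X=\kappa y\,OY\rho$ has norm at most $\kappa\sqrt d$. The design identities give

$$\mathbb EX^\dagger X\le\kappa^2\,\mathbb E[\rho Y^\dagger Y\rho]\le\frac{2\kappa^2}d\mathbb 1,\qquad\mathbb EXX^\dagger\le\frac{\kappa^2}d\,\mathbb E[OYY^\dagger O]\le\frac{2\kappa^2}d\mathbb 1 .$$

The estimate is thus within $\eta$ of $\mathcal T(Y)$ in operator norm. Dividing it by its operator norm yields $V$, up to a phase, with error $O(\eta)$. The total is $2(m+1)N_0=O(n^3m^3d^3/\varepsilon^2)$ shots, and the failure probability is $O(m/d)$.

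**Part 2.** The base algorithm of Ref. [9] (Section 2 there) learns a unitary up to a phase, with operator-norm error $\eta$ and failure probability $\delta$, from $O(d^2\eta^{-2}\log(1/\delta))$ experiments. These can be chosen in advance. Each prepares a pure state, applies the unitary once, and measures in an orthonormal basis. Take $\delta=1/(6(m+1))$.

To simulate one experiment, split the basis into $\lceil d/(r-1)\rceil$ groups of at most $r-1$ vectors. Pick a group uniformly, and measure its rank-one projectors together with their complement. Repeat until the outcome is a vector of the chosen group. That outcome has exactly the distribution of the full basis measurement, and the expected number of attempts is $\lceil d/(r-1)\rceil=O(d/r)$.

The resulting menu has size $2^{\mathrm{poly}(n)}$. Abort if the total number of shots exceeds six times its mean. The failure probability is then at most $1/3$, and the number of shots is $O(m^3\log m\cdot d^3/(r\varepsilon^2))$. ∎

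## C Proof of Lemma 1

Consider operators on the symmetric subspace of two copies, which has dimension $D=d(d+1)/2$. Averaging the $j$th gate over $\theta_j$ acts on them as an orthogonal projection $\mathcal P_j$. This projection keeps the diagonal blocks of the three eigenspaces of $H_j\otimes\mathbb 1+\mathbb 1\otimes H_j$. Their dimensions are asymptotically $D/4$, $D/2$ and $D/4$, so $\mathrm{Tr}\,\mathcal P_j=(3/8+o(1))D^2$.

Under unitary conjugation, the operator space splits into three inequivalent irreducible components, of dimensions $1$, $d^2-1$ and $D^2-d^2$. By Schur's lemma, $\mathbb E_{H_j}\mathcal P_j$ is a nonnegative scalar on each. The second component consists of the operators $X\otimes\mathbb 1+\mathbb 1\otimes X$ with $X$ traceless, and there the scalar is $(d^2/2-1)/(d^2-1)\le1/2$. On the third it is at most $3/8+o(1)$.

Each gate therefore at least halves the expected squared distance to the maximally mixed symmetric state $\sigma_{\rm sym}$. Averaging over the output layer cannot increase this distance. Hence

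$$\mathbb E_H\big\|\mathbb E_\xi(|\Psi_\xi\rangle\langle\Psi_\xi|)^{\otimes2}-\sigma_{\rm sym}\big\|_{\rm F}^2\le2^{-m}\le d^{-7}.$$

With probability at least $1-1/d$, the distance is at most $d^{-3}$. The operator $O_L-\frac12$ is traceless and has squared Frobenius norm $d/(4n)$. It follows that

$$\mathbb E_\xi\big(C-\tfrac12\big)^2=\frac1{4n(d+1)}+O(d^{-2}),\qquad\big|\mathbb E_\xi C-\tfrac12\big|\le d^{-2},$$

which gives the stated variance.

Finally, $C$ has only the frequencies $0$ and $\pm1$ in each angle. Parseval's identity then yields $\mathrm{Var}[\partial_\mu C]\le\mathrm{Var}[C]\le\sum_\mu\mathrm{Var}[\partial_\mu C]$, which gives the bounds on $F$. ∎
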